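# Preference-centric Rate Selection: The Minimax Regret of Every Concave Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter that is scored by a distortion of its delivered-rate distribution generally has to mix several transmission rates, and it must learn the mixture from one-bit acknowledgments. This paper determines the cost of that learning. For every continuous, concave, nondecreasing distortion, we characterize the minimax regret up to logarithmic factors by an explicit functional of the distortion. The result holds for a continuum of rates and for regular channels, a nonparametric class that contains Rayleigh and Rician fading. The optimal regret is $T^{-1/2}$ for piecewise linear distortions and $T^{-2/5}$ for smooth nonlinear ones, and every intermediate exponent occurs. For the distortion $u^q$ with $0<q<1$, it is $T^{-\min\{q,2/5\}}$. The upper bound is attained by an explicit algorithm whose guarantee does not depend on the number of available rates.

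## 1 Introduction

Link adaptation is a basic learning problem in wireless communications. In each slot the transmitter commits to a rate and learns only whether the channel supported it. When the objective is average throughput, one rate is optimal, and multi-armed bandit algorithms can exploit the ordering of the rates to find it [10]. The problem is then equivalent to posted pricing. Its minimax per-slot regret is of order $T^{-1/3}$ for arbitrary channels [13] and $T^{-1/2}$ for regular ones [17], up to logarithms.

Average throughput does not describe how service is distributed across slots. Tatlı et al. [18, 19] developed bandits whose objective is a distortion-based preference metric (PM), and Tatlı and Tajer [20] applied this framework to rate selection. They observed that under a concave distortion a mixture of rates can outperform every single rate. Their regret bound is at best of order $T^{-1/3}$, grows with the number of rates, and has no matching lower bound. General methods for concave objectives [1, 4, 8] also treat the $K$ rates as unrelated arms, and even a $\sqrt{K/T}$ guarantee gives only $T^{-1/3}$ after a continuum is discretized. Primal-dual pricing algorithms reach $T^{-1/2}$ for finitely many customer types under further assumptions on demand [9]. None of these results says how the difficulty of link adaptation depends on the preference being optimized.

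We answer this question for all continuous, concave, nondecreasing distortions. A distortion assigns a weight to each quantile of the delivered rate, and quantiles with different weights call for different rates. Grouping quantiles into classes incurs an approximation error, while each class has to pay for learning its own rate. We prove that the best such trade-off determines the minimax regret. In particular, moving from the mean to a smooth nonlinear preference changes the regret exponent from $1/2$ to $2/5$.

The closest precedent for the exponent $2/5$ is due to Paes Leme et al. [15], who showed that $\tilde\Theta(\epsilon^{-5/2})$ threshold queries learn an entire regular distribution to accuracy $\epsilon$. Queries carry no regret in that model, and exploring first with that many queries yields only $T^{-2/7}$. Our upper bound combines the Lagrangian approach to knapsack bandits [12], exponential weights over experts [2], implicit exploration [14], and the one-dimensional kernel of Bubeck, Lee, and Eldan [7]. Our lower bound combines Assouad's method [21] with dyadic partitioning in the style of Birman and Solomjak [5]. The new ingredients are the complexity functional, a reduction from PMs to convex packet-level problems whose noise matches that functional, and hard channels built from the distortion itself.

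Section 2 specifies the model. Section 3 states the characterization and evaluates it for several metrics. Section 4 gives the algorithm and the two bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 PM-centric Rate Selection Framework

Throughout, $T\ge3$ is the horizon and $L\triangleq\log T$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

**Channel model.** The rate set $\mathcal R$ is either $(0,1]$ or a finite subset of it. The capacities of the slots are independent and identically distributed. In slot $t$ the transmitter selects $r_t\in\mathcal R$ and observes whether the capacity is at least $r_t$. This event has unknown probability $p(r_t)$. The delivered rate is $r_t$ on success and $0$ otherwise. We write $g\triangleq1/p\in[1,\infty]$ for the mean number of attempts needed for one success.

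**Assumption 1 (Regular channel)** *The function $g$ is the restriction to $\mathcal R$ of a convex function, which may take the value $\infty$.*

This is Myerson's regularity condition [11]. It allows kinks, hard rate limits, and blockage. Suppose the capacity is proportional to $\log(1+\mathrm{SNR}\cdot X)$ and the gain $X$ has a log-concave survival function. Then $-\log p$ is an increasing convex function of a convex function, so Assumption 1 holds. This covers Rayleigh, Rician, and Nakagami-$m$ fading with $m\ge1$, at every SNR.

**Preference metric.** A mixture $\alpha$ is a finitely supported distribution on $\mathcal R$. Its delivered-rate tail and its PM are
$$S_\alpha(x)\triangleq\sum_{r>x}\alpha(r)p(r),\qquad V(\alpha)\triangleq\int_0^1h\big(S_\alpha(x)\big)\,dx .\tag{1}$$

**Assumption 2 (Concave distortion)** *The known function $h:[0,1]\to[0,1]$ is continuous, concave, and nondecreasing, with $h(0)=0$ and $h(1)=1$.*

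Let $w$ be the right derivative of $h$, with $w(1)=0$. We call $u\in[0,1]$ a *label* and $w(u)$ its *weight*. Let $Q(y)$ be the length of $\{u:w(u)>y\}$.

**Oracle policy.** The oracle attains $V^\star\triangleq\sup_\alpha V(\alpha)$. The next lemma describes it as an assignment of rates to labels under a budget of slots.

**Lemma 1** *Let $\mathcal R$ be finite, and let $r^\circ$ maximize $rp(r)$. There are $s\in[0,1]$ and a nonincreasing map $r:[0,s)\to\mathcal R\cap[r^\circ,1]$ such that an optimal mixture has tail $S^\star(x)=|\{u:r(u)>x\}|$, and*
$$V^\star=\int_0^sw(u)r(u)\,du,\qquad\int_0^sg(r(u))\,du\le1 .\tag{2}$$
*Moreover, $g(y')-g(y)\ge y'-y$ for rates $r^\circ\le y<y'$ with $g(y')<\infty$, and*
$$g(r(u))\le1/u,\qquad r(u)-r(u')\le2(1-u)\qquad\text{for }0<u\le u'<s .\tag{3}$$

**Regret.** Let $\alpha_T$ be the empirical distribution of $r_1,\dots,r_T$. As in [20], a policy $\pi$ has regret $\mathfrak R^\pi_p(T)\triangleq V^\star-\mathbb E\,V(\alpha_T)$. The minimax regret is
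$$\mathfrak R^\star_h(T)\triangleq\inf_\pi\ \sup_{p\text{ regular}}\mathfrak R^\pi_p(T),\qquad\mathcal R=(0,1].$$

## 3 Minimax Regret and Applications

### 3.1 The Complexity of a Distortion

Let $\Pi$ be a finite partition of $[1/T,1)$ into left-closed, right-open intervals, called *classes*. For a class $I$ with left endpoint $a_I$, put
$$v_I\triangleq1-a_I,\qquad w_I\triangleq w(a_I),\qquad\operatorname{osc}_Iw\triangleq\sup_Iw-\inf_Iw .$$
The approximation and estimation costs of $\Pi$ are
$$A(\Pi)\triangleq\max_{I\in\Pi}\ v_I\,|I|\operatorname{osc}_Iw,\qquad E(\Pi)\triangleq\sum_{I\in\Pi}w_I\sqrt{\frac{v_I|I|}{T}} .$$
The factor $v_I$ appears because labels near $1$ are served only at highly reliable rates, where feedback has small variance. Define
$$\beta\triangleq\sup_{0<u<1}w(u)\min\Big\{u,\sqrt{u/T}\Big\},\qquad\Psi_h(T)\triangleq\beta+\inf_\Pi\big\{A(\Pi)+E(\Pi)\big\}.\tag{4}$$
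Concavity gives $uw(u)\le h(u)$, so $0<\beta\le1$. Also, $w(1/T)\le T\beta$.

**Theorem 1 (Minimax regret)** *For every $h$ satisfying Assumption 2 and every $T\ge3$,*
$$L^{-3}\,\Psi_h(T)\ \lesssim\ \mathfrak R^\star_h(T)\ \lesssim\ L^3\big(\Psi_h(T)+T^{-1/2}\big).$$

The constants do not depend on $h$. For fixed $h$, the term $\beta$ is at least of order $T^{-1/2}$, and hence $\mathfrak R^\star_h(T)=\tilde\Theta(\Psi_h(T))$.

### 3.2 Regret of Specific Metrics

**Corollary 1** *The following hold, with constants that may depend on $h$ in items 2–4.*

1. *If $h$ has $N$ linear pieces, then $\mathfrak R^\star_h(T)=\tilde O(w(0)\sqrt{N/T})$. For $h(u)=\min\{u/(1-\gamma),1\}$ and $(1-\gamma)T\ge1$, the minimax regret is $\tilde\Theta(((1-\gamma)T)^{-1/2})$.*
2. *If $h(u)=O(u^{2/5})$, then $\mathfrak R^\star_h(T)=\tilde O(T^{-2/5})$. If $h''\neq0$ on a set of positive measure, then $\mathfrak R^\star_h(T)=\tilde\Omega(T^{-2/5})$. Both hold for every nonlinear $h\in C^2[0,1]$.*
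3. *For $h(u)=u^q$ with $0<q<1$, $\mathfrak R^\star_h(T)=\tilde\Theta(T^{-\min\{q,2/5\}})$.*
4. *For every $b\in(2/5,1/2)$, some Lipschitz $h$ has $\mathfrak R^\star_h(T)=\tilde\Theta(T^{-b})$.*

The second distortion in item 1 is the outage-motivated metric of [20]. It averages the best $1-\gamma$ fraction of delivered rates, so it is a relative of limited-supply pricing [3] and is not itself a quantile.

We do not use the closed-form oracle in [20, Theorem 1], whose third case needs further conditions. For $\gamma=0.1$, rates $(0.1,1)$, and success probabilities $(1,0.5)$, that formula gives a mixture of value $1/5$, whereas rate $1$ alone has value $5/9$.

## 4 Packet-EXP-M Algorithm

The algorithm carries out (2) online. It generates packets with uniformly random labels. Each packet is either dropped or retransmitted at one rate until it is acknowledged. If a slot costs $\lambda$, sending a packet with label $u$ at rate $y$ has expected net cost $\lambda g(y)-w(u)y$, which is convex in $y$. Labels and dropping are internal bookkeeping: the transmitter still uses a rate in every slot.

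### 4.1 Algorithm Details

Fix a partition $\Pi$ and a large absolute constant $C_0$. Set
$$\varepsilon\triangleq\beta+A(\Pi)+E(\Pi)+T^{-1/2},\qquad B_0\triangleq\lceil C_0T\varepsilon L^2\rceil .$$
A class is *retained* if $v_I\ge T^{-1/2}$. For $w_I>0$, put
$$G_I\triangleq16w_Iv_I,\qquad H_I\triangleq16w_IL,\qquad\eta_I\triangleq(G_IH_IT|I|)^{-1/2}.$$

**Discretization.** If $\mathcal R=(0,1]$, the table $\mathcal R_T$ consists of the multiples of $T^{-1/2}$ in $\mathcal R$. If $\mathcal R$ is finite, keep its smallest rate, and then repeatedly keep the smallest rate that exceeds the last kept one by at least $T^{-1/2}$. Thus $|\mathcal R_T|\le\sqrt T+1$. Let $n\triangleq T-|\mathcal R_T|-B_0$. If $n<T/2$, the algorithm plays arbitrarily.

**Calibration.** A *correct cap* at level $\sigma>0$ is a table rate $\rho$ such that $g(\rho)\le1+2\sigma$ and $g(y)>1+\sigma$ for every table rate $y>\rho$. The answer "none" is correct if $g>1+\sigma$ on the whole table.

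By multiplicative Chernoff bounds, $O((\sigma+1/\sigma)L)$ transmissions distinguish $g(y)\le1+\sigma$ from $g(y)>1+2\sigma$ with error probability at most $T^{-2}$. The test counts successes if $\sigma\ge1$ and failures otherwise. Calibration is a binary search with this test. It uses $O((\sigma+1/\sigma)L^2)$ slots.

**Experts.** Each class keeps exponential weights over pairs $(\theta,y)\in\{0,1/T,\dots,1\}\times\mathcal R_T$, initially uniform. Given a label $u$, price $\lambda$, level $\sigma$, and cap $\rho$, put $\kappa\triangleq w(u)\rho-\lambda$. Expert $(\theta,y)$ recommends $y$ if $u<\theta$ and $y\in[\rho-2\sigma,\rho]$. Otherwise, it recommends dropping if $\kappa\le G_I$, and recommends $\rho$ if $\kappa>G_I$.

**Sampling and update.** Let $q$ be the total probability of the experts that recommend a rate. Let $\nu$ be the conditional law of that rate and $\mu$ its mean. With probability $1-q$, drop the packet. Otherwise, draw $y\sim\nu$, draw $z$ uniformly between $y$ and $\mu$, and round $z$ without bias to an adjacent table rate $r$. Transmit at $r$ until the first success, making at most $\lceil3(1+2\sigma)L\rceil$ attempts. If $D$ attempts are made, set
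$$\xi\triangleq\lambda(D-1)+w(u)(\rho-r).$$

Let $\mathcal K(z|y)$ be the density of $z$ given $y$ with respect to Lebesgue measure plus a unit atom at $\mu$, and let $\mathcal K(z)\triangleq\sum_y\nu(y)\mathcal K(z|y)$. Each expert is charged according to its recommendation:
$$\hat\ell(\mathrm{drop})=\kappa+G_I,\qquad\hat\ell(y)=\frac{\mathbb 1\{\text{sent}\}}{q+\eta_IH_I}\Big(2\xi\,\frac{\mathcal K(z|y)}{\mathcal K(z)}+G_I-\xi\Big).\tag{5}$$
Its weight is then multiplied by $\exp(-\eta_I\hat\ell)$.

**Algorithm 1** Packet-EXP-M

1. Transmit once at every table rate. Set the slot balance to $B_1=B_0$.
2. For $k=1,\dots,n$:
   - Set $\lambda_k=B_0/B_k$ and draw $u_k$ uniformly from $[0,1)$. Call the step *active* if $\lambda_k\le1$.
   - Drop the packet unless the step is active and $u_k$ lies in a retained class $I$ with $w_I>\lambda_k$.
   - If the packet remains, let $\sigma$ be the least integer power of $2$ that is at least $\min\{v_I/a_I,\ w_I/\lambda_k\}$. Calibrate this level if it is new, and let $\rho$ be its stored cap.
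   - Drop the packet if the cap is "none" or $\kappa\le0$. If it still remains, sample and update in class $I$. Call this a *learning step*.
   - Set $B_{k+1}=B_k+1-M_k$, where $M_k$ is the number of slots used in this step.
3. Fill the remaining slots arbitrarily.

### 4.2 Performance Guarantees

Theorem 1 follows from the next two results.

**Theorem 2 (Achievability)** *Under Assumptions 1 and 2, for every $\mathcal R$ and $\Pi$, Packet-EXP-M stays within $T$ slots and satisfies*
$$\mathfrak R^\pi_p(T)\lesssim L^3\big(\beta+A(\Pi)+E(\Pi)+T^{-1/2}\big).$$

Each class has $O(T^{3/2})$ experts, so the computation is polynomial in $T$ once $\Pi$ and the table are given.

**Theorem 3 (Converse)** *Under Assumption 2, $\Psi_h(T)\lesssim L^3\,\mathfrak R^\star_h(T)$.*

## 5 Conclusion

For regular channels, the cost of learning a preferred mixture of rates is determined, up to logarithms, by how well the derivative of the distortion can be approximated by a step function. The number of available rates does not enter the guarantee. We have not optimized the logarithmic factors. Non-concave metrics, including lower-tail averages and the outage quantile, are outside the scope of the characterization.

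## References

[1] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *Proc. ACM EC*, 2014.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. In *Proc. ACM EC*, 2012.

[4] Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *Proc. NeurIPS*, 2017.

[5] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.

[6] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

[7] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *Proc. STOC*, 2017.

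[8] M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. *arXiv:2604.22140*, 2026.

[9] N. Chen and G. Gallego. A primal-dual learning algorithm for personalized dynamic pricing with an inventory constraint. *arXiv:1812.09234*, 2018.

[10] R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi. Optimal rate sampling in 802.11 systems. In *Proc. IEEE INFOCOM*, 2014.

[11] C. Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*, 2013.

[12] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

[13] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Proc. FOCS*, 2003.

[14] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *Proc. NeurIPS*, 2014.

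[15] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Description complexity of regular distributions. In *Proc. ACM EC*, 2023.

[16] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[17] S. Singla and Y. Wang. Bandit sequential posted pricing via half-concavity. *arXiv:2312.12794*, 2023.

[18] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. In *Proc. AISTATS*, 2025.

[19] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. *arXiv:2504.20877*, 2025.

[20] M. Tatlı and A. Tajer. Preference-centric bandits in wireless communications: Theory and applications. In *NeurIPS Workshop AI4NextG*, 2025.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

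## Appendix

Appendix A describes the oracle. Appendix B analyzes Packet-EXP-M, and Appendix C establishes the converse. Appendix D evaluates $\Psi_h$ for the metrics of Section 3.2.

## A Proof of Lemma 1

If $p\equiv0$, take $s=0$. Otherwise, write $h(u)=\int\min\{u,b\}\,\nu_h(db)$, where the measure $\nu_h$ on $(0,1]$ is defined by $\nu_h((u,1])=w(u)$. Since $S_\alpha$ is nonincreasing, we have the variational formula [16]
$$\int_0^1\min\{S_\alpha(x),b\}\,dx=\min_{x\in[0,1]}\Big\{bx+\sum_r\alpha(r)\,rp(r)\,(1-x/r)_+\Big\}.$$
Moving mass from a rate below $r^\circ$ to $r^\circ$ does not decrease the right side. Hence some optimal $\alpha$ is supported on $[r^\circ,1]$.

List its rates in decreasing order and assign them consecutive label intervals of lengths $\alpha(r)p(r)$. This defines $s$ and $r(\cdot)$, and it gives the budget inequality in (2). Also,
$$h(S^\star(x))=\int_0^sw(u)\mathbb 1\{r(u)>x\}\,du,$$
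and integrating over $x$ gives the value in (2).

For $y'>r^\circ$ we have $g(y')\ge y'g(r^\circ)/r^\circ$. The chord of $g$ from $r^\circ$ to $y'$ therefore has slope at least $g(r^\circ)/r^\circ\ge1$. By convexity, so does the chord from any $y\in[r^\circ,y')$ to $y'$.

Finally, monotonicity and the budget give $ug(r(u))\le1$. Thus
$$r(u)-r(u')\le\min\{1,\ g(r(u))-1\}\le\min\{1,\ (1-u)/u\}\le2(1-u).\qquad\blacksquare$$

## B Regret Analysis

We prove Theorem 2. If $n<T/2$, then $\varepsilon L^2\gtrsim1$ and the claim is trivial, so assume $n\ge T/2$.

Rounding the rates of a mixture down to the table gives a tail at least $S_\alpha(x+T^{-1/2})$. Rates below the table do not contribute to this shifted tail. Discretization therefore costs at most $T^{-1/2}$. From now on, $V^\star,S^\star,s,r(\cdot)$, and $r^\circ$ refer to Lemma 1 on $\mathcal R_T$.

Split the distortion as $h=h_0+h_1$, where $h_1(0)=0$ and $h_1$ has derivative $w_1\triangleq\min\{w,w(1/T)\}$. Put
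$$V_1^\star\triangleq\int_0^1h_1(S^\star(x))\,dx=\int_0^sw_1(u)r(u)\,du\le1 .$$

Every level used by the algorithm lies in $[T^{-1/2},2T]$, so there are $O(L)$ possible levels. Draw the calibration samples of every level in advance, independently of all other randomness. All resulting caps are correct except with probability $O(L^2/T^2)$, which contributes $O(\varepsilon)$ to the regret. We condition on a correct collection of caps.

If packet $k$ is sent, let $\tilde r_k$ be its rate, $D_k$ its number of attempts, and $W_k\triangleq w(u_k)\tilde r_k$. Otherwise set $D_k=W_k=0$.

Whenever a level is chosen, we have $\lambda<w_I$ and $\min\{1,v_I/a_I\}\le2v_I$. Consequently,
$$\lambda\sigma\le\min\{2w_I,\ 4w_Iv_I\},\qquad\min\{1,\sigma\}\le4v_I,\qquad0\le\xi\le H_I,\qquad\lambda D\le H_I .\tag{6}$$

### B.1 Regret within a class

Call a table rate $y$ *admissible* for $I$ if $y\ge r^\circ$ and $g(y)\le1/a_I$. Define
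$$c_k(\theta,y)\triangleq\mathbb 1\{u_k<\theta\}\big(\lambda_kg(y)-w(u_k)y\big).$$

**Lemma 2** *For every retained class $I$ and every expert $(\theta,y)$ with $y$ admissible for $I$,*
$$\mathbb E\sum_{k\ \mathrm{active},\ u_k\in I}\big(\lambda_kD_k-W_k-c_k(\theta,y)\big)\lesssim L^{3/2}w_I\sqrt{v_I|I|T}+|I| .$$

*Proof:* We omit the subscripts on $G,H,\eta,\lambda$, and $u$.

**Steps without learning.** Suppose a level is chosen and either there is no cap or $y>\rho$. Then $1+\sigma<g(y)\le1+v_I/a_I$. The definition of $\sigma$ forces $\sigma\ge w_I/\lambda$, and so $c_k\ge0$. We also have $c_k\ge0$ if $\lambda\ge w_I$, or if $y\le\rho$ and $\kappa\le0$. Thus steps without learning contribute nonpositive terms.

**Shifted costs.** In a learning step, add $\kappa$ to every cost. The learner then pays $\xi$ if it sends and $\kappa$ if it drops. For table rates $y'\in[\rho-2\sigma,\rho]$, put
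$$f(y')\triangleq\lambda(g(y')-1)+w(u)(\rho-y'),$$
and interpolate linearly. The function $f$ is convex, and $0\le f\le G$ by (6).

The recommendation of $(\theta,y)$ has shifted cost at most $c_k+\kappa$. Indeed, if $u<\theta$ and $y\le\rho$, Lemma 1 gives $\rho-y\le g(\rho)-g(y)\le2\sigma$. The expert then recommends $y$, and $f(y)=c_k+\kappa$. In all other cases $c_k\ge0$, and the recommendation costs either $\kappa$ or $f(\rho)\le G<\kappa$.

**First moments.** Expectations here are conditional on the past and on $u$. All allowed attempts fail with probability at most $T^{-3}$, and $\lambda g(\rho)\le5w_I\le5T$. Hence $\tilde f(z)\triangleq\mathbb E[\xi\mid z]$ lies in $[f(z)-\zeta,f(z)]$, where $\zeta\triangleq5T^{-2}$.

Let $F\triangleq\int f\mathcal K$ and $\tilde F\triangleq\int\tilde f\mathcal K$. The mean of $z$ is $\mu$, so $f(\mu)\le F$. Convexity gives the kernel inequality of [7]:
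$$2\int f(z)\mathcal K(z|y')\le f(y')+f(\mu)\le f(y')+F .$$
For every recommended rate $y'$ it follows that
$$\mathbb E\,\hat\ell(y')=\frac q{q+\eta H}\Big(2\int\tilde f(z)\mathcal K(z|y')+G-\tilde F\Big)\le f(y')+G+\zeta ,\tag{7}$$
where we used that the bracket is nonnegative. The expected charge of $(\theta,y)$ is therefore at most $c_k+\kappa+G+\zeta$.

Let $P$ be the current distribution on experts. Averaging (5) gives
$$\mathbb E\langle P,\hat\ell\rangle=(1-q)(\kappa+G)+\frac{q^2(\tilde F+G)}{q+\eta H}\ge\big[(1-q)\kappa+q\tilde F\big]+G-2\eta GH .\tag{8}$$
The square bracket is the learner's expected shifted cost.

**Second moment.** We claim that $\int\max_{y'}\mathcal K(z|y')\le5+L$. The atom contributes at most $1$. On either side of $\mu$, let $d_0<d_1<\cdots$ be the distances to the table rates. Since $d_1\ge T^{-1/2}$, that side contributes at most
$$1+\sum_{i\ge1}\frac{d_i-d_{i-1}}{d_i}\le2+L/2 .$$

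We have $\mathbb E[\xi^2\mid z]\le GH$ and $G\le H$. Also, $\kappa\le G$ whenever an expert recommends dropping. Therefore
$$\mathbb E\langle P,\hat\ell^2\rangle\le4G^2+8GH\int\sum_{y'}\frac{\nu(y')\mathcal K(z|y')^2}{\mathcal K(z)}+2G^2+2GH\lesssim GHL,$$
because the integrand is at most $\max_{y'}\mathcal K(z|y')$.

**Summation.** By (5) and (6), $\eta\hat\ell\ge-1$. The usual potential argument [6], with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives
$$\sum\langle P,\hat\ell\rangle-\sum\hat\ell(\text{recommendation of }(\theta,y))\le\frac{\log(\#\text{experts})}\eta+\eta\sum\langle P,\hat\ell^2\rangle .$$
The expected number of learning steps is at most $T|I|$. By (7) and (8), the quantity in the lemma is thus $\lesssim L/\eta+(\eta GHL+\zeta)T|I|$. Substituting $\eta$ proves the claim. ∎

### B.2 The slot budget

**Lemma 3** *The algorithm stays within $T$ slots, and $\mathbb E\sum_{k\le n}\lambda_k(1-D_k)\lesssim T\varepsilon L^3$.*

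*Proof:* Write $M_k=D_k+M_k'$, where $M_k'$ counts calibration slots. Inactive steps use no slots. In an active step, (6) and $w_I\le T\beta$ give
$$\lambda_kM_k\lesssim(T\beta+\sqrt T)L^2\le T\varepsilon L^2 .$$
For large $C_0$ this is at most $B_0/2$, which means $M_k\le B_k/2$. Active steps have $B_k\ge B_0$, so always $B_k\ge B_0/2$ and $\lambda_k\le2$. The first two stages of Algorithm 1 use $T-B_{n+1}\le T$ slots. This argument does not require correct caps.

Apply $t\le\log(1+t)+t^2$, valid for $t\ge-1/2$, to $t=(1-M_k)/B_k$. The logarithms telescope, and $B_{n+1}\le T$, so
$$\sum_k\lambda_k(1-M_k)\le B_0L+\frac1{B_0}\sum_k\big(4+2(\lambda_kM_k')^2+2(\lambda_kD_k)^2\big).\tag{9}$$

There are $O(L)$ calibrations. Hence $\sum_k\lambda_kM_k'\lesssim B_0L$ and $\sum_k(\lambda_kM_k')^2\lesssim B_0^2L$.

Classes with $v_I\ge1/2$ contribute at most $2TE(\Pi)^2$ to $\sum_I|I|w_I^2$. The other classes have $w_I\le2$. Since $T\varepsilon^2\ge1$,
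$$\mathbb E\sum_k(\lambda_kD_k)^2\lesssim TL^2\sum_I|I|w_I^2\lesssim T^2\varepsilon^2L^2 .$$
Insert these estimates into (9) and add $\sum_k\lambda_kM_k'$. ∎

### B.3 Comparison with the oracle

Let $\theta=\lfloor sT\rfloor/T$. For each retained class with $I'\triangleq I\cap[0,\theta)$ nonempty, let $\bar r_I$ be the average of $r(\cdot)$ over $I'$. Let $Y_I$ be an independent unbiased rounding of $\bar r_I$ to adjacent table rates.

By Lemma 1, every value of $Y_I$ is admissible. Jensen's inequality for the linear interpolation of $g$ gives $|I'|\,\mathbb Eg(Y_I)\le\int_{I'}g(r(u))\,du$. Moreover,
$$\sum_I\int_{I'}w(u)\big(r(u)-\bar r_I\big)du\le\sum_I|I|\operatorname{osc}_Iw\ \operatorname{osc}_{I'}r\le A(\Pi)\sum_I\frac{\operatorname{osc}_{I'}r}{v_I}\lesssim A(\Pi)L .$$
For the last step, (3) bounds the total oscillation of $r$ over the classes with $v_I\in(v,2v]$ by $4v$, and $O(L)$ dyadic values of $v$ occur.

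Labels of $[0,s)$ outside the sets $I'$ lie in $[0,1/T)$, $[\theta,s)$, or $(1-T^{-1/2},1)$. Their total $w_1$-mass is at most $2\beta+T^{-1/2}$. The price $\lambda_k$ is fixed before $u_k$ is drawn, so (2) yields
$$\mathbb E\Big[\sum_I\mathbb 1\{u_k\in I\}\,c_k(\theta,Y_I)\ \Big|\ \text{past}\Big]\le\lambda_k-V_1^\star+O(\varepsilon L).$$

For a retained class with $I'$ empty, use an expert with threshold $0$. Its cost $c_k$ is zero, and the proof of Lemma 2 applies to it without admissibility. Summing Lemma 2 over the classes gives
$$\mathbb E\sum_{k\ \mathrm{active}}\big(W_k+\lambda_k(1-D_k)-V_1^\star\big)\ge-O(T\varepsilon L^{3/2}).$$
On inactive steps the summand equals $\lambda_k-V_1^\star>0$. Lemma 3 and $T-n\lesssim T\varepsilon L^2$ now imply
$$\mathbb E\sum_kW_k\ge TV_1^\star-O(T\varepsilon L^3).\tag{10}$$

### B.4 From packet rewards to the PM

Write $S=S_{\alpha_T}$ and fix $x\in[0,1]$. Let $N$ count the packets sent at rates above $x$, and let $y=w_1(S(x))$. Then
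$$h_1(S(x))=yS(x)+\int_0^1(w_1(u)-y)_+\,du,$$
whereas
$$\sum_{k\ \mathrm{sent},\ \tilde r_k>x}w(u_k)\le yN+\sum_{k\le n}(w_1(u_k)-y)_+ .\tag{11}$$
We compare the two terms separately.

Uniformly in $y\ge0$, the last sum exceeds $T\int(w_1-y)_+$ by at most
$$Z\triangleq\int_0^{w(1/T)}\big|\#\{k:w_1(u_k)>z\}-nQ(z)\big|\,dz .$$
For $0<z<w(1/T)$, the definition of $\beta$ gives $Q(z)\le\beta^2T/z^2$. The binomial variance bound then yields
$$\mathbb EZ\le\int_0^T\min\{\sqrt T,\ \beta T/z\}\,dz\le\sqrt T+\beta TL .$$

Next, set $X_k=p(\tilde r_k)D_k$ for the $N$ packets. Their sum is at most $TS(x)$. Given the past and its rate, each $X_k$ is nonnegative, with mean at least $1-T^{-3}$ and second moment at most $2$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, successive conditioning gives
$$\mathbb E\exp\Big(t(1-T^{-3})N-t\sum X_k-t^2N\Big)\le1\qquad(t>0).$$
Except with probability $O(LT^{-3})$, we therefore have $(1-t)N\le TS(x)+1+3L/t$ for all powers of two $t\in[1/(4T),1/2]$. Taking $t$ within a factor of two of $(TS(x)+4)^{-1/2}$ gives
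$$N-TS(x)\lesssim L\big(1+\sqrt{TS(x)}\big).$$
The definition of $\beta$ gives $y(1+\sqrt{TS(x)})\le2\beta T$, and always $yN\le T^2$. Thus $\mathbb E[y(N-TS(x))]\lesssim T\varepsilon L$.

Integrating (11) over $x$ and using (10), we obtain
$$\mathbb E\int_0^1h_1(S(x))\,dx\ge V_1^\star-O(\varepsilon L^3).$$

Finally, every table rate was used at least once, so $S(x)\ge S^\star(x)/T$. We have $0\le h_0'(u)\le\beta/u$, because $h_0'$ vanishes beyond $1/T$. Hence $h_0(S^\star(x))-h_0(S(x))\le\beta L$. Adding the two parts of $h$ proves Theorem 2. ∎

## C Proof of Theorem 3

Write $R=\mathfrak R^\star_h(T)$. We use Pinsker's inequality, the chain rule for relative entropy, and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### C.1 Two channels

**Lemma 4** $R\gtrsim\beta$.

*Proof:* Let $m(u)=\min\{u,\sqrt{u/T}\}$. The supremum of $wm$ over $(0,1/2]$ is at least $\beta/2$. Choose $u\le1/2$ such that $W=w(u)$ satisfies $Wm(u)\ge\beta/4$. Then $w(u/16)\le16\beta/m(u)\le64W$, so $h(u)-h(u/16)\le64Wu$.

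Put $\kappa=m(u)/(2u)$ and $d=\kappa/2048$. Consider the regular channels
$$p_0(r)=\frac u{1+\kappa(r-1+d)_+/d},\qquad p_1(r)=u .$$
The relative entropy between their transcripts is at most $2Tu\kappa^2\le1/2$, so the total variation distance is at most $1/2$. Let $\mathcal E$ be the event that more than half of the slots use rates above $1-d/2$.

Under $p_1$, the optimal value is $h(u)$. On $\mathcal E^c$ the loss is at least $\frac d2(h(u)-h(u/2))\ge dWu/4$.

Under $p_0$, rates above $1-d/2$ succeed with probability at most $u(1-\kappa/3)$. On $\mathcal E$ the learner's value is therefore at most
$$h(u(1-\kappa/6))\le h(u(1-\kappa/8))-Wu\kappa/24 .$$
Consider the mixture with mass $7/8$ at $1-d$ and mass $1/8$ at $1$. Its tail is at least $u(1-\kappa/8)$ on $[0,1-d)$ and at least $u/16$ on $[1-d,1)$. Its value is thus at least $h(u(1-\kappa/8))-64dWu$, and the loss on $\mathcal E$ is at least $Wu\kappa/96$.

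Since $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge1/2$, we conclude that $R\gtrsim Wu\kappa\gtrsim\beta$. ∎

### C.2 Many separated weights

Set $\Lambda=1730$.

**Lemma 5** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $W,\delta,m,v>0$ and $n\ge n_0$. Let $y_0<\dots<y_n$ lie in $[W,2W]$, with consecutive gaps at least $4\delta$. Suppose that $y_0=w(u_0)$ for some $u_0\in(0,1-v]$, and that for every $i\ge1$,*
$$\big|\{u:|w(u)-y_i|\le\delta/2\}\big|\ge m,\qquad\big|\{u:|w(u)-y_i|\le3\delta\}\big|\le\Lambda m .\tag{12}$$
*Then $R\ge c\min\{vm\delta,\ nW\sqrt{mv/T}\}$.*

*Proof:* Put
$$d=\frac1{100\Lambda}\min\Big\{\frac vn,\ \frac W\delta\sqrt{\frac v{mT}}\Big\},\qquad r_0=1-5nd,\qquad\Delta=m\delta d .$$
It suffices to show that $R\gtrsim n\Delta$.

**Construction.** Divide $[r_0,1]$ into $n$ cells, each made of five subcells of length $d$. For $\omega\in\{0,1\}^n$, define a continuous function $\phi_\omega$ by $\phi_\omega(r)=y_0r$ on $[0,r_0]$ and by the following slopes on the subcells of cell $i$:
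$$y_i+\delta\cdot(-2,-2,1,1,2)\ \text{ if }\omega_i=0,\qquad y_i+\delta\cdot(-2,-1,-1,2,2)\ \text{ if }\omega_i=1 .$$
Each $\phi_\omega$ is convex, with slopes in $[W,3W]$. Flipping $\omega_i$ changes it only on the three inner subcells of cell $i$, and by at most $\delta d$. The values $\phi(r_0)\ge W/2$ and $\phi(1)\le(1+v/2)\phi(r_0)$ do not depend on $\omega$.

Let $S^\circ_\omega$ equal $u_0$ on $[0,r_0)$ and $Q(\phi'_\omega)$ on $[r_0,1)$. This function is nonincreasing. Put $\lambda_\omega=\int_0^1S^\circ_\omega\phi'_\omega$, and let $\lambda$ be its average over uniform $\omega$. The channels
$$p_\omega\triangleq\min\{1,\ \lambda/\phi_\omega\}$$
are regular. Let $\bar p=\lambda/\phi(r_0)$. Since $0<\lambda\le u_0\phi(1)$,
$$\tfrac23\bar p\le p_\omega=\lambda/\phi_\omega\le\bar p\le1-v/2\qquad\text{on }[r_0,1].\tag{13}$$

**An upper bound for every mixture.** Define $h^*(y)=\max_u\{h(u)-yu\}$ and the Fenchel gap
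$$\mathsf F(S,y)\triangleq h^*(y)+yS-h(S)=\int_{Q(y)}^S(y-w(u))\,du\ge0 .$$
Every mixture satisfies $\int S_\alpha\phi_\omega'=\sum_r\alpha(r)p_\omega(r)\phi_\omega(r)\le\lambda$. With $U_\omega\triangleq\lambda+\int_0^1h^*(\phi'_\omega)$, it follows that
$$V_\omega(\alpha_T)\le U_\omega-\sum_i\Gamma_i,\qquad\Gamma_i\triangleq\int_{\text{cell }i}\mathsf F(S_{\alpha_T},\phi'_\omega).\tag{14}$$

**A lower bound for the oracle.** Let $S\ge0$ be a right-continuous nonincreasing step function that is constant on $[0,r_0)$, vanishes at $1$, and satisfies $\int S\phi'_\omega=\lambda$. Dividing its jumps by $p_\omega$ gives masses that sum to one. Thus $S$ is the tail of a mixture, whose value is $U_\omega-\int\mathsf F(S,\phi'_\omega)$.

The function $S^\circ_\omega$ has zero Fenchel gap, but its budget $\lambda_\omega$ must be adjusted to $\lambda$. Let $S^\pm$ equal $u_0$ on $[0,r_0)$ and $Q(y_i\mp2\delta)$ on cell $i$. Then $S^-\le S^\circ_\omega\le S^+$. By (12), each difference is at least $m$ on one subcell of every cell, and
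$$\Big|\int(S^\pm-S^\circ_\omega)\phi'_\omega\Big|\ge nmdW,\qquad\int\mathsf F(S^\pm,\phi'_\omega)\le20\Lambda n\Delta .$$
Let $\tau_\omega=|\lambda_\omega-\lambda|/(nmdW)$. If $\tau_\omega\le1$, mixing $S^\circ_\omega$ with a fraction at most $\tau_\omega$ of $S^+$ or $S^-$ meets the budget exactly. Convexity of $\mathsf F$ in $S$ then gives $V^\star_\omega\ge U_\omega-20\Lambda\tau_\omega n\Delta$. Together with (14),
$$V^\star_\omega-V_\omega(\alpha_T)\ge\sum_i\min\{\Gamma_i,\Delta\}-20\Lambda\tau_\omega n\Delta .\tag{15}$$
This also holds when $\tau_\omega>1$, since the right side is then negative.

Cell $i$ contributes to $\lambda_\omega$ the constant $5dy_iQ(y_i+2\delta)$, plus a term in $[0,15\Lambda mdW]$ that depends only on $\omega_i$. By independence,
$$\mathbb E\,\tau_\omega\le15\Lambda/\sqrt n .\tag{16}$$

**The loss in one cell.** Fix $i$ and all other bits, and index the two remaining channels by $0$ and $1$. Let $N$ count the slots whose rates lie in the interior of the union of the three inner subcells. Put $\bar N=3\Lambda mT/\bar p$. By (13), the two channels satisfy
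$$|p_0-p_1|\le2\bar p\,\delta d/W,\qquad\mathrm{kl}(p_0,p_1)\le12\bar p\,\delta^2d^2/(W^2v).\tag{17}$$

Suppose first that $N>\bar N$. Under either channel, the learner's tail satisfies $S(x)-S(x')\ge2\Lambda m$ for $x$ in the first subcell and $x'$ in the last. Let $b^-\le b^+$ be the endpoints of the second set in (12). Then
$$\mathsf F(S(x),y_i-2\delta)+\mathsf F(S(x'),y_i+2\delta)\ge\delta(S(x)-b^+)_++\delta(b^--S(x'))_+\ge\delta m .$$
Integrating over paired points of the two subcells gives $\Gamma_i\ge\Delta$.

Suppose next that $N\le\bar N$. Let $S^0$ and $S^1$ be the tails of the same mixture $\alpha_T$ under the two channels. By (17), $|S^0-S^1|\le6\Lambda m\delta d/W\le m/4$. Let $a^-<a^+$ be the endpoints of the first set in (12). Then
$$\mathsf F(S,y_i+\delta)\ge\tfrac\delta2(S-a^-)_+,\qquad\mathsf F(S,y_i-\delta)\ge\tfrac\delta2(a^+-S)_+ .$$
Let $x_i$ be the midpoint of the third subcell, and let $\mathcal E=\{S^0(x_i)\ge(a^-+a^+)/2\}$. Under channel $0$ and on $\mathcal E$, the left half of that subcell gives $\Gamma_i\ge\Delta/8$. Under channel $1$ and on $\mathcal E^c$, its right half gives $\Gamma_i\ge\Delta/16$. Therefore
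$$\mathbb P_0(\Gamma_i<\Delta/16)+\mathbb P_1(\Gamma_i<\Delta/16)\le\mathbb P_0(\mathcal E^c,\ N\le\bar N)+\mathbb P_1(\mathcal E,\ N\le\bar N).$$

The two events on the right are disjoint. Both are determined by the transcript stopped when the policy selects a rate that would make $N$ exceed $\bar N$, before that slot's feedback. By (17), the stopped transcripts have relative entropy at most $36\Lambda mT\delta^2d^2/(W^2v)\le1/2$. The right side is thus at most $3/2$.

Averaging over $\omega$ gives $\mathbb E\min\{\Gamma_i,\Delta\}\ge\Delta/64$. By (15) and (16),
$$R\ge n\Delta\Big(\frac1{64}-\frac{300\Lambda^2}{\sqrt n}\Big),$$
which proves the lemma for large $n_0$. ∎

### C.3 Constructing a partition

Let $\epsilon=C_1R$, where the absolute constant $C_1$ is large enough that $\epsilon\ge\beta$ and $R<c\epsilon/2$. Here $c$ is the constant of Lemma 5, and Lemma 4 permits this choice. We construct $\Pi$ with $A(\Pi)\lesssim\epsilon$ and $E(\Pi)\lesssim\epsilon L^3$.

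**Blocks.** All weights on $[1/T,1)$ are at most $T\epsilon$. The labels with $w(u)\le\epsilon$ or $u\ge1-1/T$ form one terminal class. It has $w_Iv_I\le\epsilon$ and $|I|=v_I$, so it contributes at most $\epsilon$ to each cost.

Divide the other labels into blocks according to the conditions $v<1-u\le2v$ and $W<w(u)\le2W$, where $v$ and $W$ are integer powers of two. Both parameters are monotone in $u$ and take $O(L)$ values. Hence there are $O(L)$ nonempty blocks.

**Splitting.** Fix a block. For a left-open dyadic subinterval $J$ of $(W,2W]$, let $I_J$ consist of the labels in the block whose weights lie in $J$. Right continuity of $w$ makes $I_J$ a left-closed, right-open interval. Put
$$m_J=|I_J|,\qquad t_J=W\sqrt{vm_J/T}.$$
Letting $u$ approach the right endpoint of $I_J$ in (4) shows that $t_J\le\beta$.

Call $J$ *heavy* if $vm_J|J|>\epsilon$. Starting from $(W,2W]$, bisect every heavy interval. Heavy intervals have $|J|>W/T$ and $m_J>1/T$, so the process ends at depth $O(L)$. Take the nonempty sets $I_J$ at the leaves as classes.

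Each such class contributes at most $2\epsilon$ to $A$ and at most $2\sqrt2\,t_J$ to $E$. The two children of $J$ have total $t$-value at most $\sqrt2\,t_J$, and hence
$$\sum_{\text{leaves}}t_J\le\beta+\sqrt2\sum_{\text{heavy}}t_J .\tag{18}$$

**One depth.** Consider the heavy intervals of a fixed length $\delta$. Call the five lowest and five highest *outer*. Call a heavy $J$ *dominated* if some $J'$ of the same length within three positions has $m_{J'}>144m_J$. Call the remaining heavy intervals *good*.

A dominating interval is itself heavy, dominates at most six intervals, and has more than twelve times the $t$-value of each. Dominated intervals therefore carry at most half of the total, and at this depth
$$\sum_{\text{heavy}}t_J\le20\beta+2\sum_{\text{good}}t_J .$$

Group the good intervals by position modulo $4$ and by the power of two $m$ with $m\le m_J<2m$. There are $O(L)$ groups. A group with fewer than $n_0$ members contributes at most $n_0\beta$.

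For a group with $n\ge n_0$ members, let $y_1<\dots<y_n$ be their centers. Let $u_0$ be a label belonging to the lowest heavy interval, and set $y_0=w(u_0)$. The spacing conditions of Lemma 5 hold, as does the first inequality in (12).

The block contains labels with weights below $y_i-3\delta$ and labels with weights above $y_i+3\delta$. By monotonicity, it contains every label whose weight is within $3\delta$ of $y_i$. These weights are covered by seven adjacent dyadic intervals, so the labels have measure at most $(1+6\cdot144)\cdot2m=\Lambda m$.

Lemma 5 therefore applies. Heaviness gives $cvm\delta>c\epsilon/2>R$, so the minimum in that lemma must be its second term. Thus $nW\sqrt{mv/T}\le R/c$, and the group contributes $O(\epsilon)$.

Summing over $O(L)$ groups, $O(L)$ depths, and $O(L)$ blocks, and using (18), gives $E(\Pi)\lesssim\epsilon L^3$. This proves Theorem 3. ∎

## D Proof of Corollary 1

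By Theorem 1, it suffices to estimate $\Psi_h(T)$.

**Item 1.** Use the linear pieces as classes. Then $A=0$, and Cauchy–Schwarz gives $E\le w(0)\sqrt{N/T}$. Also, $\beta\le w(0)/\sqrt T$ and $w(0)\ge1$. For the distortion of [20], direct evaluation gives $E\le\beta=((1-\gamma)T)^{-1/2}$.

**Item 2.** For each $a=2^j/T<1$ with $j\ge0$, let $N=\lceil(aT)^{1/5}\rceil$. Cut $[a,2a)\cap[0,1)$ into at most $2N$ classes, each of length at most $a/N$ and weight oscillation at most $w(a)/N$. Since $aw(a)\le h(a)$, these classes contribute $O(h(a)(aT)^{-2/5})$ to each cost. The same inequality bounds $\beta$ by the supremum below, so
$$\Psi_h(T)\lesssim L\sup_{1/T\le a\le1}h(a)(aT)^{-2/5}.\tag{19}$$
This gives the upper bound.

For the lower bound, note that $\int_I|h''|\le\operatorname{osc}_Iw$. Hölder's inequality gives
$$\int_Iw(u)(1-u)^{3/4}|h''(u)|^{1/4}du\le w_I\sqrt{v_I|I|}\,\big(v_I|I|\operatorname{osc}_Iw\big)^{1/4}.$$
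Summing over any partition yields
$$\int_{1/T}^1w(u)(1-u)^{3/4}|h''(u)|^{1/4}du\le\sqrt T\,\big(A(\Pi)+E(\Pi)\big)^{5/4}.$$
The left side is bounded away from zero for large $T$, because $h''=0$ almost everywhere on $\{w=0\}$. Hence $\Psi_h(T)=\Omega(T^{-2/5})$.

**Item 3.** The upper bound is (19). The lower bound follows from item 2 and $\beta\ge w(1/T)/T=qT^{-q}$.

**Item 4.** Choose $a>1$ with $b=(1+a)/(3+2a)$. Write $u=\sum_ju_j2^{-j}$ in binary, using terminating expansions where possible. Let $w(u)$ be proportional to $2-\sum_ju_j2^{-aj}$, normalized to have integral one. This function is nonincreasing, right-continuous, and bounded between positive constants. Its oscillation on a dyadic interval of length $\ell$ is $\Theta(\ell^a)$.

Dyadic classes of length $\ell$ give $\Psi_h(T)=O(\ell^{1+a}+(\ell T)^{-1/2})$. For $\ell$ of order $T^{-1/(3+2a)}$, this is $O(T^{-b})$.

Conversely, every class $I$ contains a dyadic interval of length at least $|I|/4$. Each class meeting $[1/T,1/2]$ therefore has $|I|=O(A(\Pi)^{1/(1+a)})$. These classes have total length at least $1/6$, so
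$$E(\Pi)=\Omega\big(T^{-1/2}A(\Pi)^{-1/(2+2a)}\big).$$
It follows that $A(\Pi)+E(\Pi)=\Omega(T^{-b})$. ∎
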